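# Testing Detectability of Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when passive observations can show that a variable $X$ has any effect on a set of variables $Y$, in the presence of unmeasured variables, even if the size of the effect is not identifiable. The effect is called *detectable* if almost every theory permitted by the diagram produces data that contradict the hypothesis of no effect. We give two graphical conditions, either of which guarantees detectability in any diagram. They are also necessary, provided that the descendants of $X$ in its confounded component are allowed a common hidden cause. Testing the criterion is NP-complete, but takes polynomial time in two broad cases. Without the proviso no purely graphical criterion exists, because the answer can depend on how many values a variable takes.

## 1 Introduction

Suppose that the operator of a plant has been turning a certain knob for years, guided by readings that were never recorded. We have the plant's wiring diagram and its logs. Before asking how much the knob affects the output, we would like to know whether it affects the output at all.

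Galles and Pearl [1995] took up the question of how much, and proposed a graphical test for the identifiability of the effect of a single action. Complete tests followed [Shpitser and Pearl, 2006, Huang and Valtorta, 2006]. Yet the examples that motivate that work, such as whether a drug caused a symptom, concern the existence of an effect, and existence can often be established when identification fails. The familiar case is an instrumental variable. It only bounds the effect [Balke and Pearl, 1997], but any association between instrument and outcome refutes the sharp null hypothesis of Fisher [1935], that no unit is affected [Didelez and Sheehan, 2007, Swanson *et al.*, 2018].

Other tests of this kind are known. They include the g-null test [Robins, 1986] and tests of single arrows [Shpitser *et al.*, 2009], which use equality constraints of the type found in [Verma and Pearl, 1990, Tian and Pearl, 2002]. The closest result to ours is that of Evans [2018], who determined all equality constraints of a diagram with hidden variables. When the arrow $X\to Y$ is the only directed path from $X$ to $Y$, the null hypothesis amounts to deleting that arrow, and his theorem applies.

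With intermediate variables, the null hypothesis no longer corresponds to a smaller diagram. Two paths may cancel, and a single path may be broken at different links in different units. To our knowledge, no necessary and sufficient condition has been given for its testability.

Theorem 1 provides one. Either some causal path leaves the confounded component of $X$ in its first step, or some causal path has an instrument in a generalized sense. The proof has two new ingredients. The first shows that, outside a negligible set, a theory with no effect still has none after every mechanism outside that component is replaced. The second shows that, in the absence of instruments, every weak dependence can be reproduced without any unit transmitting a change from $X$ to $Y$.

Sections 4 and 5 determine the cost of testing the criterion. The Appendix shows that its one hypothesis cannot simply be dropped.

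## 2 Notation and Technical Background

### 2.1 Causal theories, null theories, and detectability

A *diagram* $G$ is a directed acyclic graph on observed variables $V$ and hidden variables. The hidden variables have no parents. Each observed variable has a fixed finite domain containing the values 0 and 1.

Two observed variables with a common hidden parent are *siblings*, written $W\leftrightarrow W'$. A set $C\subseteq V$ is *connected* if the sibling relation restricted to $C$ connects it. The maximal connected sets are the *components*. We write $pa(C)$ for the observed parents of members of $C$. A *sink* of $C$ is a member with no child in $C$. A variable is not counted among its own descendants.

**Definition 1** *(theory) A theory on $G$ gives a distribution to each hidden variable and to a private disturbance of each observed variable, all mutually independent. A joint value $u$ of these is a* unit. *Each observed $W$ is a function $f_W$ of its parents and its disturbance. The induced distribution on $V$ is denoted $P$.*

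Fix a variable $X$ and a set $Y\subseteq V\setminus\{X\}$. Let $Y_x(u)$ be the value of $Y$ in unit $u$ under $do(X=x)$.

**Definition 2** *(null theory) A theory is* null *if $Y_x(u)=Y_{x'}(u)$ for all $x,x'$ and almost all $u$.*

In a null theory the observed value of $Y$ equals $Y_x$ for every $x$.

**Definition 3** *(detectability) The effect of $X$ on $Y$ is* detectable *if some polynomial $F$ in the entries of $P$ vanishes for every null theory on $G$, but not for every theory on $G$.*

For example, take $X\to M\to Y$, $X\to Y$ and $X\leftrightarrow Y$, with $X$ and $M$ binary and $P$ positive. The effect is not identifiable, and there is no variable that could serve as an instrument. In a null theory the response function of $Y$ satisfies $f(0,m_0)=f(1,m_1)$ for every pair $(m_0,m_1)$ of responses of $M$ that has positive probability. These equations make $f$ constant, unless the only such pairs are $(0,0),(1,1)$ or the only such pairs are $(0,1),(1,0)$. Writing $p_x=P(M=1\mid x)$, we obtain

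$$(p_0-p_1)\,(p_0+p_1-1)\,\big[P(y\mid x,M=1)-P(y\mid x,M=0)\big]=0 .$$

The effect is therefore detectable.

### 2.2 Kernels

For $B\subseteq V$, the *kernel* $Q[B](v)$ is the probability that the assignment $v$ satisfies the equations of all members of $B$. Thus $Q[V]=P$ and $Q[B]\ge P$. We use three facts from [Tian and Pearl, 2002].

- **(K1)** $Q[B]$ depends only on the values of $B\cup pa(B)$.
- **(K2)** If $W$ is a sink of $B$, then $Q[B\setminus\{W\}]=\sum_w Q[B]$.
- **(K3)** $Q[B]$ is the product of the kernels of the maximal connected subsets $C$ of $B$. If $P>0$, then $Q[C]=\prod_{W\in C}Q[B_{\le W}]/Q[B_{<W}]$. Here $B_{\le W}$ and $B_{<W}$ are initial segments of $B$ in a topological order, and their kernels are computed from $Q[B]$ by (K2).

A polynomial in the entries of the component kernels is called *proper* if it is nonzero for some theory.

**Lemma 1** *A product of proper polynomials is proper. If a proper polynomial vanishes for every null theory with $P>0$, then the effect is detectable.*

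**Proof.** Define the *mixture* of theories $T_1,\dots,T_m$ with weights $t_1,\dots,t_m$ as follows. Each hidden variable holds an independent copy of itself from each theory. Each observed variable privately chooses an index $i$ with probability $t_i$ and applies its mechanism from $T_i$. All kernels are polynomials in $t$, and they equal those of $T_i$ when $t_i=1$.

Mix a witness for each proper polynomial with the theory of independent uniform variables. Each polynomial is then a nonzero polynomial on the simplex of weights. Their product is thus nonzero at some interior point, where $P>0$.

For the second claim, express the kernels through $P$ by (K3), clear denominators, and multiply by $\prod_v P(v)$. □

### 2.3 Carried sets

The notions and lemmas of this subsection are due in substance to Evans [2018], who calls carried sets *parameterizable*. Proofs are included because we need the explicit mechanisms.

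**Definition 4** *(carrier) A connected set $C$* carries *a nonempty set $A\subseteq V$ if every sink of $C$ is in $A$ and $A\subseteq C\cup pa(C)$. A* carrier *of $A$ is a pair $(C,E)$ in which $C$ carries $A$, and $E$ consists of exactly one arrow from each variable of $(A\setminus C)\cup(C\setminus A)$ to a child in $C$.*

Fix a positive product distribution $\mu=\prod_W\mu_W$. For each $W$ choose an orthogonal basis of the functions with $\mu_W$-mean zero, each bounded by $1/2$ in absolute value. A *pattern* on a nonempty set $A$ is a product $\varphi=\prod_{W\in A}\varphi_W$ of basis functions. Every distribution can be written uniquely as $\mu\,(1+\sum_\varphi\theta_\varphi\varphi)$. A pattern is called carried if its set is carried.

**Lemma 2** *For each pattern $\varphi$ that is not carried, there is a rational function $\Psi_\varphi$, defined at all positive $P$, that vanishes for every theory with $P>0$. Its differential at $\mu$ is a positive multiple of the coordinate $\theta_\varphi$.*

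**Proof.** Let $\varphi$ be a pattern on $A$, and let $W_0$ be the last member of $A$ in a topological order. Start with $B=V$ and apply the following steps until neither changes $B$:

- delete a sink of $B$ that is not in $A$;
- replace $B$ by its maximal connected subset containing $W_0$.

The final $B$ is connected and has all its sinks in $A$. Since $A$ is not carried, some member of $A$ lies outside $B\cup pa(B)$.

Following the steps with (K2) and (K3) gives a rational expression $\Phi(P)$ for $Q[B]$. With $\mu_B=\prod_{W\in B}\mu_W$, put
$$\Psi_\varphi(P)=\sum_v\mu(v)\,\varphi(v)\,\Phi(P)(v)/\mu_B(v).$$
This vanishes for every positive theory, by (K1).

To find the differential, suppose that the current expression is $\mu_B(1+f)$ to first order, where $f$ is a combination of patterns. Summing over a sink discards the patterns that involve it and keeps the others. The ratio for $W$ in (K3) is $\mu_W(1+f_W)$ to first order, where $f_W$ collects the patterns of $f$ whose last variable in $B$ is $W$. So each step either keeps a pattern with its coefficient or discards it, and $\varphi$ is always kept. Orthogonality completes the proof. □

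**Lemma 3** *Let $\varphi$ be a pattern on $A$, and let $(C,E)$ be a carrier of $A$. There are random signs, stored in hidden variables, and functions $h_W$ for $W\in C$, with the following properties.*

(i) *$h_W$ is a mean-zero function of $w$ bounded by $1/2$, multiplied by factors in $[-1,1]$. Each factor is either a sign stored in a hidden parent of $W$, or a function of one observed parent whose arrow to $W$ is in $E$.*

(ii) *Averaged over the signs, $\prod_{W\in J}h_W$ is $0$ for $\emptyset\ne J\subsetneq C$, and is $c\varphi$ with $c>0$ for $J=C$.*

**Proof.** For $W\in C\setminus A$, choose a nowhere vanishing mean-zero function $\varphi_W$ bounded by $1/2$. Put $\rho_W=c_W/\varphi_W$, with $c_W>0$ so small that $|\rho_W|\le1$. For $W\in A\setminus C$, put $\rho_W=\varphi_W$.

Take a spanning tree of the sibling relation on $C$. For each tree edge $e$, store an independent fair sign $\xi_e$ in a common hidden parent of its ends. Set
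$$h_W=\varphi_W\prod_{(W'\to W)\in E}\rho_{W'}\prod_{e\ni W}\xi_e .$$
If $\emptyset\ne J\subsetneq C$, some sign occurs exactly once in the product over $J$, so the average is zero. If $J=C$, every sign occurs twice, and $\varphi_W\rho_W=c_W$ for each $W\in C\setminus A$. □

Consequently, if each $W\in C$ is drawn from $\mu_W(1+h_W)$ and every other $W$ from $\mu_W$, then $P=\mu(1+c\varphi)$.

## 3 A Graphical Criterion for Testing Detectability

Let $S$ be the component of $X$. Let $D$ be the set of descendants of $X$ in $S$. Let $N$ be the set of all observed variables that are not descendants of $X$, so that $X\in N$. A *causal path* is a directed path from $X$ to a member of $Y$.

**Definition 5** *(pooled diagram) $G$ is* pooled *if $D$ has at most one member, or the members of $D$ have a hidden parent in common.*

This places no restriction on the other components, on the non-descendants of $X$, or on the way $X$ itself is confounded.

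**Definition 6** *(instrument for a path) Let $\pi$ be a causal path whose second variable is in $S$. Let $K$ consist of the members of $D$ that lie on $\pi$ or have a directed path to $\pi$ lying entirely in $S$. Form the diagram $G_\pi$ by deleting all descendants of $X$ and adding a binary variable $Y^*$. The parents of $Y^*$ are all members of $N$ and all hidden variables that have a child in $K$. Let $H_\pi$ be $G_\pi$ without the arrow $X\to Y^*$.*

*A variable $Z\in N$, possibly $X$ itself, is an* instrument for $\pi$ *if $\{Z,Y^*\}$ is carried in $G_\pi$ but not in $H_\pi$.*

Carried pairs are the "densely connected" pairs studied in [Evans, 2021].

**Theorem 1** *In any diagram, the effect of $X$ on $Y$ is detectable if some causal path $\pi$ satisfies one of the following two conditions:*

1. *The second variable of $\pi$ lies outside $S$.*
2. *The second variable of $\pi$ lies in $S$, and $\pi$ has an instrument.*

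*In a pooled diagram this criterion is also necessary. Indeed, if it fails, then every positive product distribution has a neighborhood in which each distribution generated by a theory on $G$ is also generated by a null theory on $G$.*

Three examples illustrate Condition 2.

- **Ordinary instruments.** With $X\to Y$ and $X\leftrightarrow Y$ alone, the effect is undetectable. Adding either $Z\to X$ or $Z\leftrightarrow X$, through a new hidden variable, supplies an instrument.
- **An invalid instrument that suffices.** Take $Z\to X\to M\to Y$ with $X\leftrightarrow M$, $Z\to Y$ and $Z\leftrightarrow Y$. Here $Z$ both affects $Y$ directly and is confounded with it. But $K=\{M\}$, so $Z$ is an instrument for the path.
- **Failure of transitivity.** Take $Z\to X\to M\to L\to Y$ and $Z\to Y$, with one hidden cause of $X$, $M$ and $Y$. The effects of $X$ on $M$, of $M$ on $L$, and of $L$ on $Y$ are each detectable. The effect of $X$ on $Y$ is not, since $K=\{M,Y\}$ makes $Z$ a parent of $Y^*$.

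**Proof of Theorem 1**

Sufficiency comes first, and rests on the following lemma.

The *type* of a component in a given unit is the list of functions, from observed parents to values, that its members use in that unit. There are finitely many types, and different components have independent types. The kernel $Q_t$ of a type $t$ is the indicator that its equations hold. The kernel of the component is the average of the $Q_t$.

Call a theory *rich* if, for every component other than $S$, the kernels of the types of positive probability span the same linear space as the kernels of all types.

**Lemma 4** *(replacement) There is a proper polynomial $F_0$ that vanishes for every theory that is not rich. A rich null theory remains null when the mechanisms outside $S$ are replaced by arbitrary ones.*

**Proof.** Consider a component other than $S$, and a set of its types whose kernels span a smaller space. Choose a linear form that vanishes on that space but not on some $Q_t$. The form is proper, because a theory may use type $t$ in every unit. Let $F_0$ be the product of these finitely many forms.

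Now take a rich null theory, and fix a type $t_0$ of $S$ that has positive probability. Let $I(v)$ indicate that $v$ satisfies the equations of $t_0$ for $S\setminus\{X\}$. For types $t_1,\dots,t_k$ of the other components,
$$\mathbf 1[Y_x=y]=\sum_{v:\ v_X=x,\ v_Y=y} I(v)\,Q_{t_1}(v)\cdots Q_{t_k}(v).$$
Hence $\mathbf 1[Y_x=y]-\mathbf 1[Y_{x'}=y]$ is a multilinear form in $Q_{t_1},\dots,Q_{t_k}$. By independence, it vanishes whenever each $t_j$ has positive probability. By richness, it vanishes for all types. □

By Lemmas 1 and 4, it suffices to find a proper polynomial that vanishes for every rich null theory with $P>0$. We may take $Y$ to be the endpoint of $\pi$. A variable on $\pi$ is said to *copy* if it equals 1 when its predecessor equals 1, and equals 0 otherwise.

**Condition 1.** Let $M$ be the second variable of $\pi$. Replace the mechanisms outside $S$ as follows: $M=g(X)$, the other variables on $\pi$ copy, and the rest are 0. By Lemma 4 the result is null for every function $g$.

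For each $x$, the value of $Y$ therefore equals $Y_x$, which depends on $g$ only through $g(x)$. Comparing the constant functions $g\equiv0$ and $g\equiv1$ with a function having $g(0)=0$ and $g(1)=1$, we see that they give the same value of $Y$.

The difference between the two resulting values of $P(Y=1)$ is a linear form in $Q[S]$, and it vanishes. It is proper, since it is nonzero when the members of $D$ on $\pi$ copy.

**Condition 2.** Replace the mechanisms outside $S$ as follows: variables on $\pi$ copy, other descendants of $X$ are 0, and members of $N$ are independent and uniform. Let $P^\pi$ be the resulting joint distribution of $N$ and $Y^*=\mathbf 1[Y=1]$. It is a linear function of $Q[S]$. It is positive when $Q[S]$ is, because the second variable of $\pi$ is in $S$.

*The constraint.* For a rich null theory, Lemma 4 gives $Y=Y_{x=0}$ after the replacement. Consider the set $K^+=K\cup(\pi\setminus S)$, which contains $Y$, under $do(X=0)$.

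A member of $\pi\setminus S$ depends only on its predecessor, which is in $K^+$. An observed parent of a member of $K$ is either in $N$, or in $K^+$, or a descendant of $X$ that has been set to 0. So $Y_{x=0}$ is a function of the parents of $K$ in $N\setminus\{X\}$, the hidden parents of $K$, and the disturbances of $K$. In other words, $P^\pi$ is generated by a theory on $H_\pi$.

Let $Z$ be the instrument, let $\mu$ be uniform, and let $\varphi$ be a pattern on $\{Z,Y^*\}$. Lemma 2, applied to $H_\pi$, gives $\Psi_\varphi(P^\pi)=0$. The numerator of this expression is a polynomial in $Q[S]$.

*The constraint is proper.* Apply Lemma 3 to $\varphi$ in $G_\pi$, and multiply $h_{Y^*}$ by a small number $s\ne0$. We obtain a theory on $G_\pi$ with distribution $\mu(1+sc\varphi)$, at which $\Psi_\varphi\ne0$. It remains to realize this distribution as $P^\pi$.

The carrier is connected and contains $Y^*$, so its other members are in $S$. Give the members of $S\cap N$ their mechanisms from this theory. The mechanism of $Y^*$ has the form
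$$\tfrac12\big(1+(-1)^{y^*}a_1\cdots a_r\big),$$
where each $a_i\in[-1,1]$ can be read by some member of $K$. Let that member privately draw a bit $b_i$ with $\mathbb E(-1)^{b_i}=a_i$.

Let each member of $K^+$ on $\pi$, other than $Y$, point to its successor. Let each remaining member of $K$ point to a child in $K$. Every member of $K$ outputs the sum modulo 2 of its own bits and of the variables that point to it. Then $Y=\sum_i b_i \bmod 2$, which has the required conditional distribution. This proves sufficiency.

For necessity, assume that $G$ is pooled and that no causal path satisfies either condition. In particular, every causal path begins with an arrow into $S$. Call a carrier $(C,E)$ *safe* if no causal path has all of its arrows into $S$ contained in $E$.

**Lemma 5** *(rerouting) Every carried set has a safe carrier.*

**Proof.** Let $(C,E)$ be a carrier of $A$ that is made unsafe by the path $\pi$. Then $C$ contains $\pi\cap D$, so $C\subseteq S$. We construct a set $C'$ that carries $A$ after all arrows out of $X$ have been deleted. A carrier that uses none of those arrows is safe.

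For a set $B$ of variables of $G_\pi$ containing $Y^*$, write $\hat B=(B\setminus\{Y^*\})\cup K$. Since $G$ is pooled, $K$ is connected. So $\hat B$ is connected in $G$ whenever $B$ is connected in $G_\pi$.

Let $\Gamma$ be the largest connected set in $G_\pi$ whose only sink is $Y^*$. It exists because such sets are closed under union. Suppose that $Z\in N$ is a member of $\Gamma$, or a parent or sibling of a member. Then $\Gamma$ or $\Gamma\cup\{Z\}$ carries $\{Z,Y^*\}$ in $G_\pi$. Since $Z$ is not an instrument, some set $B_Z$ carries $\{Z,Y^*\}$ in $H_\pi$. This set contains $Y^*$, which has no children.

We record three facts.

(a) *$X\in\Gamma$.* The variable $X$ is a parent of $Y^*$, so $B_X$ exists. Since $X$ has no child in $H_\pi$, it belongs to $B_X$. In $G_\pi$ the only sink of $B_X$ is $Y^*$, so $B_X\subseteq\Gamma$.

(b) *If $Z\in pa(\Gamma)\setminus\Gamma$, then $Z$ has a child in $B_Z$.* Otherwise $Z\in B_Z$, and $B_Z\cup\Gamma$ contradicts the maximality of $\Gamma$.

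(c) *If $Z\notin\Gamma$ has a sibling in $\Gamma$, then $Z\in B_Z$.* Otherwise the only sink of $B_Z$ is $Y^*$, so $B_Z\subseteq\Gamma$ and $Z\in pa(\Gamma)$. Then $\Gamma\cup\{Z\}$ contradicts maximality.

Put $O=C\setminus\hat\Gamma$. By (a), $X\notin O$. Let $\mathcal Z$ consist of the members of $A\cap N$ that lie in $\Gamma\cup pa(\Gamma)$, together with the members of $O\cap N$ that have a child or a sibling in $\Gamma$. Define
$$C'=O\cup K\cup\bigcup_{Z\in\mathcal Z}\hat B_Z .$$

*$C'$ is connected.* The sets $K$ and $\hat B_Z$ have a connected union. Since $C$ is connected and meets $\hat\Gamma$, each maximal connected subset of $O$ has a member $W$ with a sibling in $\hat\Gamma$. If $W\in D$, it is a sibling of the members of $K$, because $G$ is pooled. If $W\in N$, it belongs to $B_W$ by (c).

*Every $W\in C'\setminus A$ differs from $X$ and has a child in $C'$.* There are three cases.

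- Let $W\in O$. It has a child in $C$. If that child is not in $O\cup K$, it is in $\Gamma\cap N$. Then $W\in\mathcal Z$, and (b) applies.
- Let $W\in K$. If $W$ is not on $\pi$, it has a child in $K$. If $W$ is on $\pi$, then $W\in C\setminus A$, so it has a child in $C$. That child is a descendant of $X$, and hence lies in $O\cup K$.
- Otherwise $W\in B_Z$ for some $Z\in\mathcal Z$, and $W\ne Z$ because $Z\in A\cup O$. So $W$ has a child in $B_Z$ in the diagram $H_\pi$. Hence $W\ne X$, and $W$ has a child in $\hat B_Z$.

*Every $W\in A$ is in $C'$, or is a parent of $C'$ other than $X$.* If $W\in\mathcal Z$, this follows from the choice of $B_W$. By (a), that covers the case $W=X$. Any other member of $A$ lies in $O\cup K$ or has a child there. □

We now build a family of null theories. Fix a positive product distribution $\mu$. For each carried pattern $\varphi$, take a safe carrier $(C_\varphi,E_\varphi)$ and functions $h^\varphi_W$ from Lemma 3, using independent signs for different patterns. Multiply one of these functions by a parameter $s_\varphi\in[-1,1]$, and put $h^\varphi_W=0$ for $W\notin C_\varphi$.

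Each observed variable receives a uniformly random carried pattern, called its *mode*. The members of $D$ share one mode, stored in their common hidden parent. All other variables draw their modes privately. A variable $W$ in mode $\varphi$ uses its disturbance to sample from $\mu_W(1+h^\varphi_W)$, reading only the observed parents designated by $E_\varphi$.

*These theories are null.* Suppose that $Y_x(u)\ne Y_{x'}(u)$. Tracing the difference backwards yields a causal path on which every variable reads its predecessor in unit $u$. The arrows of this path into $S$ all point to members of $D$, which have a common mode $\varphi$. So they all belong to $E_\varphi$, contradicting safety.

*They fill a neighborhood of $\mu$.* Their distribution $P_s$ is $\mu$ times the average of $\prod_W(1+h_W^{\mathrm{mode}(W)})$. Expand this product and average over the signs. By Lemma 3, a term survives only if, for each $\varphi$, it contains either all or none of the factors $h^\varphi_W$ with $W\in C_\varphi$. Therefore
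$$P_s=\mu\Big(1+\sum_{\varphi\text{ carried}}c_\varphi s_\varphi\,\varphi+O(|s|^2)\Big),\qquad c_\varphi>0. \tag{1}$$

By Lemma 2 and the implicit function theorem, a distribution near $\mu$ that is generated by a theory on $G$ is determined by its carried coordinates. By (1) and the inverse function theorem, the carried coordinates of $P_s$ take all values near 0 as $s$ ranges near 0. So every such distribution close enough to $\mu$ is some $P_s$.

Finally, let $F$ vanish for all null theories, and let $T$ be any theory. Mix $T$, with weight $t$, and the theory of independent variables distributed as $\mu$. Then $F$ is a polynomial in $t$ that vanishes for small $t$, and hence at $t=1$. The effect is not detectable. □

**Corollary 1** *If the criterion holds, there is a test of the null hypothesis that has level $\alpha$ at every sample size, and whose power tends to 1 for almost every theory. If the criterion fails in a pooled diagram, no level-$\alpha$ test has power above $\alpha$ anywhere in the neighborhoods of Theorem 1.*

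Here "almost every" refers to Lebesgue measure on the conditional probability tables, for any sufficiently large finite domains of the hidden variables.

**Proof.** The witnesses above have finite hidden domains, so $F$ is a nonzero polynomial in the tables. Let $\lambda$ be its Euclidean Lipschitz constant on the probability simplex. The empirical distribution of $m$ samples satisfies $\mathbb E\|\hat P-P\|^2\le1/m$. Reject when $|F(\hat P)|>\lambda/\sqrt{\alpha m}$, and apply Chebyshev's inequality. The second claim is immediate. □

The criterion also has an exact meaning in diagrams that are not pooled. It characterizes detection by tests that do not rely on the absence of confounding within $D$.

**Corollary 2** *Let $G$ be any diagram, and let $G^+$ be obtained by adding a hidden parent of all members of $D$. The criterion holds in $G$ if and only if some polynomial vanishes for every null theory on $G^+$, but not for every theory on $G$.*

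**Proof.** The criterion is the same for $G$ and $G^+$, and $G^+$ is pooled. If the criterion holds, the witnesses in the sufficiency proof for $G^+$ do not need the added variable. If it fails, a polynomial that vanishes for all null theories on $G^+$ vanishes for all theories on $G^+$, which include those on $G$. □

## 4 Remarks on Efficiency

Condition 1 is a reachability question.

For a given path and a given $Z$, Condition 2 is also easy to check. Run the reduction in the proof of Lemma 2 with $A=\{Z,Y^*\}$ and $W_0=Y^*$. Any set that carries $A$ contains $Y^*$ and stays inside $B$ at every step. Hence $A$ is carried exactly when $A\subseteq B\cup pa(B)$ at the end.

The remaining difficulty is the number of paths. In two cases they need not be enumerated.

**Theorem 2** *Detectability in a pooled diagram can be tested in polynomial time if either of the following holds:*

1. *No causal path re-enters $S$ after leaving it.*
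2. *One hidden variable is a parent of all members of $S$.*

The second case includes every diagram in which no variable has two hidden parents.

**Proof of Theorem 2**

**Case 1.** The set $K$, and hence $G_\pi$, depends only on the last variable of $\pi$ in $S$. It suffices to test one path for each possible last variable.

**Case 2.** Every member of $S\cap N$ is a sibling of $Y^*$, so none is an instrument. For $Z\in N\setminus S$, the pair $\{Z,Y^*\}$ is carried exactly when there is a directed path from $Z$ to $Y^*$ whose intermediate variables are in $S$.

Let $R_Z$ be the set of variables reachable from $Z$ in $G$ by a directed path that stays in $S\setminus\{X\}$ after leaving $Z$. Then $Z$ is an instrument for $\pi$ exactly when $Z$ reaches $X$ through $S$ and $\pi$ avoids $R_Z$. For each $Z\notin S$ that reaches $X$ through $S$, delete $R_Z$ and search for a causal path. Any path found satisfies Condition 1 or Condition 2. □

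## 5 Complexity Analysis

Identifiability can always be tested in polynomial time. Unless P = NP, detectability cannot.

**Theorem 3** *Deciding detectability in pooled diagrams is NP-complete, even for binary variables and a singleton $Y$.*

**Proof of Theorem 3**

By Theorem 1 and Section 4, a path and an instrument form a certificate.

For hardness we encode paths with forbidden pairs [Gabow *et al.*, 1976], starting from a 3-CNF formula with $m$ clauses.

1. Create $Z\to X$ and variables $L_1,\dots,L_m$. Write $L_0=X$ and $Y=L_m$.
2. For each literal in clause $j$, create a variable $M$ with $L_{j-1}\to M\to L_j$.
3. Give $X$ and all the variables $M$ one common hidden parent.
4. For each pair $M,M'$ of contradictory literals, create new variables $R,R'$ with
$$Z\to R\to M',\qquad R'\to M,\qquad R\leftrightarrow R'\leftrightarrow M,$$
using two new hidden variables.

The set $D$ consists of the variables $M$, so the diagram is pooled and Condition 1 fails. A causal path selects one literal from each clause, and $K$ is the set of selected literals.

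In $G_\pi$, the only sibling of $X$ is $Y^*$ and its only observed parent is $Z$, which has no siblings. So $X$ is not an instrument. Nor is any $R$ or $R'$, since $X$ can be removed from any set carrying such a variable together with $Y^*$.

The pair $\{Z,Y^*\}$ is carried in $G_\pi$ by $\{X,Y^*\}$. A set that carries it in $H_\pi$ cannot contain $X$, so it must contain some $R$. To be connected it must contain the corresponding $R'$. Neither may be a sink, so both $M'$ and $M$ are selected. Conversely, if both are selected, then $\{R,R',Y^*\}$ carries the pair.

Thus $\pi$ has an instrument exactly when its literals are consistent. The effect is detectable exactly when the formula is satisfiable. □

## 6 Conclusions

Whether an action matters can often be learned from observations that cannot determine its effect. In a pooled diagram there are only two possibilities. Either almost every theory reveals that $X$ affects $Y$, or all sufficiently weak dependencies can be explained without any unit being affected. Theorem 1 tells the two apart from the diagram alone.

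The analysis has limits. Necessity is proved for pooled diagrams, and for other diagrams only in the sense of Corollary 2. An undetectable effect is not thereby hidden in every data set, since strong dependencies may violate inequality constraints of the kind studied in [Evans, 2012]. We have not characterized when this can happen. Finally, the polynomial $F$ may have very high degree, so Corollary 1 establishes that a test exists without providing an efficient one.

## 7 Appendix

No criterion that consults only the graph can characterize detectability in all diagrams.

**Theorem 4** *Let $Y=\{Y_1,Y_2\}$, and consider the diagram*
$$Z\to X\to M\to L,\qquad L\to Y_i,\quad Z\to Y_i,\quad R\to Y_i,\qquad X\leftrightarrow M\leftrightarrow R\leftrightarrow Y_i\qquad(i=1,2),$$
*in which each of the four sibling pairs has its own hidden variable. The effect of $X$ on $Y$ is detectable if $R$ has two values, and undetectable if $R$ has three or more.*

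**Proof of Theorem 4**

Here $S=\{X,M,R,Y_1,Y_2\}$.

**Two values.** Consider three events:

- the response function of $M$ depends on $X$;
- that of $Y_1$ depends on $L$ when $Z=0$ and $R=0$;
- that of $Y_2$ depends on $L$ when $Z=0$ and $R=1$.

They involve disjoint hidden variables and disturbances, so they are independent.

Suppose that all three have positive probability in a rich null theory. Then some type of $S$ of positive probability lies in all three. Set $Z=0$. Whichever value $R$ takes in this type, one of the $Y_i$ responds to $L$. A suitable function $L=g(M)$ then transmits a change in $X$ to that $Y_i$, contradicting Lemma 4.

So one of the events has probability zero. Either $\sum_xQ[\{X,M\}]$ does not depend on $Z$, or for some $i$ the kernel $Q[\{R,Y_i\}]$ does not depend on $L$ at $Z=0$, $R=i-1$. By (K2), each of these three alternatives makes a proper linear form in $Q[S]$ vanish. Apply Lemma 1 to the product of the three forms and $F_0$.

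**Three or more values.** Every carried set has a carrier that does not use both $X\to M$ and an arrow $L\to Y_i$. To see this, suppose that a carrier of $A$ uses both, so that $M,Y_i\in C$. If $X\in A\setminus C$, add $X$ to $C$. If $X\in C\setminus A$, remove it, and replace $Z\to X$ by $Z\to Y_i$ if that arrow is used. Either change eliminates $X\to M$.

Use these carriers in the construction leading to (1), now with independent modes for all variables. Store the mode of $M$ in the hidden parent that it shares with $R$. Store the mode of $Y_i$, together with a uniformly random value $\sigma_i$ of $R$, in the hidden parent that $Y_i$ shares with $R$.

Call $M$ *open* if its mode uses $X\to M$, and call $Y_i$ open if its mode uses $L\to Y_i$. Make two changes to the construction:

- an open $Y_i$ multiplies its function $h$ by $\mathbf 1[R=\sigma_i]$;
- when $M$ and some $Y_i$ are both open, $R$ is drawn uniformly from the values other than $\sigma_1$ and $\sigma_2$.

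Whenever $M$ reads $X$, both $Y_i$ now ignore $L$. So the theories are null.

Condition on the modes and average over $\sigma_1,\sigma_2$. If the second change is not triggered, the function $h$ of each open $Y_i$ is merely multiplied by a positive constant. If it is triggered, then $R$ is uniform and the open $Y_i$ have $h=0$. It is never triggered when all variables have the same mode.

Hence (1) still holds for uniform $\mu$, with positive coefficients. The rest of the proof of Theorem 1 shows that the effect is undetectable. □
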